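# Sharp Thresholds for the Modified Policy Iteration Method under Adversarial Attacks on Distributed Servers

Claude

*Autonomous unpublished manuscript*

***Abstract*— The modified policy iteration method is known to tolerate an adversary who occasionally turns the contraction in policy evaluation into a bounded expansion. That attack model is motivated by distributed computing, yet it treats the value function as the output of one machine. In this paper, we ask how the tolerance changes when the states of a finite discounted Markov decision process (MDP) are divided among several servers. At each evaluation step, the attacked servers are drawn independently of the past from a fixed distribution, under which both an attack and no attack are possible. An attacked server may expand the errors that it reads by a bounded factor, and policy improvement is not attacked. We show that the worst case is governed by one explicit function $F$, built from Kelly growth rates of the attack. For $A$ actions, $K$ evaluation steps per iteration, and discount factor $q$, the number $\log q+K\,F((1+1/K)\log A)$ is the exact worst-case convergence exponent when it is negative. When it is positive, convergence fails almost surely on some MDP. If $F$ changes sign at $\rho^*$, we also determine the number of evaluation steps beyond which the method reaches precision $\epsilon$ in $O(\log(1/\epsilon))$ iterations on every MDP with $S$ states. This number is bounded if $\log A<\rho^*$ and is $(1+o(1))(\log S)/\rho^*$ if $\log A>\rho^*$. The worst attacks use the greedy step to run a near-optimal lossy compression code for the attack pattern.**

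***Index Terms*— Adversarial Reinforcement Learning; Modified Policy Iteration; Contraction-expansion Mapping; Rate Distortion Theory.**

## I. Introduction and Related Work

Large Markov decision processes are often solved on computing infrastructure that the decision maker does not control. The modified policy iteration method [1], [2] suits this arrangement, since most of its work consists of backups for a fixed policy, and these can be divided among servers state by state. The effect of additive errors on the method has been studied in [3]–[5], and errors controlled by the Bellman residual are analyzed in [6]. Other lines of research consider faults in asynchronous value iteration [7] and algorithms that filter the messages of Byzantine agents [8], [9].

Yekkehkhany, Feng, and Lavaei [10] introduced a multiplicative attack on the computation. Each evaluation step contracts the error by the discount factor $q$ with probability $p$, and otherwise an adversary may expand it by a factor $Q$. They prove that if $p\log q+(1-p)\log Q<0$, then sufficiently many evaluation steps give a nearly optimal policy with high probability. The companion work [11] studies value iteration under a second-moment condition. In both papers, one random event decides the fate of the entire value function. With several servers, the analysis in [10] must count a step as compromised whenever any server is attacked. It therefore gives no guarantee once there are many independently attacked servers.

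In this paper, we find the exact worst-case price of distributing the computation, for attacks that are independent over time and limited to the errors that each server reads. Two mechanisms are involved. Random transitions spread an error over the servers, so that it grows like a rebalanced portfolio. Maximization over $A$ actions then directs the computation toward the servers that were attacked earlier, which is worth $\log A$ nats of information per backup. Theorem 1 bounds the combined effect, and Theorem 2 gives a termination guarantee that does not involve any action gap. Theorem 3 shows that both thresholds are sharp, apart from their boundary cases. A policy changes only once in $K+1$ backups, so one might expect the second mechanism to fade as $K$ grows. Its worst-case strength does not fade, because the adversary can program the next policy through the values that it returns.

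Several ideas are borrowed from other fields. Log-optimal portfolios go back to Kelly [12]; see also [13]. Their growth under rate-limited information was studied by Erkip and Cover [14]. The gain from dispersal over independently fluctuating habitats is known in ecology [15]. Bounding a maximum by a sum of powers is standard for directed polymers [16], and our shift-register construction is related to trellis source coding [17]. The contribution here is to show that these quantities determine the stability of the attacked method, in particular by realizing the code with greedy decisions and an adversary who cannot see the future.

Section II recalls the method and the facts that we use. Section III presents the attack model and the three theorems. Section IV evaluates the thresholds for the parameters used in [10], and Section V concludes the paper.

## II. Problem Statement and Preliminaries

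Consider an MDP with finite state space $\mathcal S$, finite action space $\mathcal A$, transition matrices $P_a$, expected rewards $|r_a(s)|\le R$, and discount factor $q\in(0,1)$. Let $M=R/(1-q)$. For a deterministic policy $\mu$, define

$$\mathcal T_\mu V=r_\mu+qP_\mu V,\qquad \mathcal TV=\max_{a\in\mathcal A}\,(r_a+qP_aV),$$

with fixed points $V^\mu$ and $V^*$. An action is optimal at $s$ if it attains the maximum in $(\mathcal TV^*)(s)$. A policy is optimal exactly when all of its actions are. Throughout, $\|\cdot\|$ is the infinity norm and logarithms are natural. Inequalities, absolute values, and powers of vectors are entrywise.

Fix $K\ge1$ and an initial vector with $\|V_0\|\le M$. We count all backups with one index $t$, so that iteration $n\ge1$ occupies the times $(n-1)(K+1)+1,\dots,n(K+1)$.

- **Policy Improvement:** At the first of these times, a policy $\mu_n$ that is greedy for $V_{t-1}$ is selected, and $V_t=\mathcal T_{\mu_n}V_{t-1}=\mathcal TV_{t-1}$. Ties are broken by any rule based on the past.
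- **Policy Evaluation:** At each of the other $K$ times, $V_t=\mathcal T_{\mu_n}V_{t-1}$ in the absence of an attack.

Write $W_n=V_{n(K+1)}$. The termination index for precision $\epsilon$ is

$$N_\epsilon=\min\{n\ge0:\|\mathcal TW_n-W_n\|<\epsilon\}.$$

For the analysis, the iterations continue past $N_\epsilon$. The stopping test is justified by

$$\|\mathcal TW-W\|\ge(1-q)\|W-V^*\|.\tag{1}$$

Without attacks, convergence is uniform over the initial vectors:

$$\|W_n-V^*\|\le 6Mq^n/(1-q).\tag{2}$$

To recall the standard argument [2], let $c=2M/(1-q)$. The vectors $W_n'=W_n-q^{n(K+1)}c\mathbf 1$ are iterates of the method with the same policies, and $\mathcal TW_0'\ge W_0'$. By monotonicity and induction, $\mathcal TW_n'\ge W_n'$ and $\mathcal T^nW_0'\le W_n'\le V^*$, which gives (2).

We also use the direct part of the rate distortion theorem [18, Ch. 10] in the following form. Let $(X,\hat X)$ take finitely many values and have mutual information $I(X;\hat X)<\rho$. Let $f$ be a real function and $\eta>0$. For every sufficiently large $L$, there is a set $\mathcal C$ of at most $e^{\rho L}$ words of length $L$ over the alphabet of $\hat X$ such that

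$$\mathbb E\max_{b\in\mathcal C}\sum_{l=1}^Lf(X_l,b_l)\ge L\big(\mathbb Ef(X,\hat X)-\eta\big),\tag{3}$$

where the $X_l$ are independent copies of $X$.

## III. Adversarial Attack Model and Analysis for Distributed Servers

### A. The attack model

Each state $s$ is assigned to a server $\iota(s)\in\{1,\dots,m\}$. Fix $Q\ge1$ and a random vector $B\in\{q,Q\}^m$, where $B(i)=Q$ means that server $i$ is attacked. Its coordinates may be dependent and need not have the same distribution. We assume only that

$$p_0:=\mathbb P\{B=q\mathbf 1\}\in(0,1).$$

An independent copy $B_t$ is drawn at each evaluation time. At improvement times, we set $B_t=q\mathbf 1$.

Let $\mu$ be the current policy. A server that is not attacked returns the honest value $(\mathcal T_\mu V_{t-1})(s)$ for each of its states. An attacked server may return any values satisfying

$$|V_t(s)-V^\mu(s)|\le Q\,\big(P_\mu|V_{t-1}-V^\mu|\big)(s),\qquad |V_t(s)|\le M.\tag{4}$$

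The adversary knows the MDP, the past, and $B_t$, but not the future attack vectors.

Constraint (4) is a local version of the constraint in [10]: a server can amplify the errors that it reads, weighted as it reads them. The honest value satisfies (4), even with $q$ in place of $Q$. Hence, with $D_t=\operatorname{diag}\big(B_t(\iota(s))\big)_{s\in\mathcal S}$, at all times

$$|V_t-V^\mu|\le D_tP_\mu|V_{t-1}-V^\mu|,\qquad \|V_t\|\le M.\tag{5}$$

The parameters $q,Q,R$ and the distribution of $B$ are fixed from now on. An *instance* consists of an MDP, an assignment $\iota$, an initial vector, and an adversary.

For $\theta\ge1$ and $\rho\ge0$, define

$$\psi(\theta)=\max_b\ \mathbb E\log\langle b,B^\theta\rangle,\qquad F(\rho)=\inf_{\theta\ge1}\frac{\rho+\psi(\theta)}{\theta},\tag{6}$$

where $b$ ranges over probability vectors on the servers. Thus $\psi(\theta)$ is the Kelly growth rate of a market with returns $B^\theta$.

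For a given $\theta$, let $w$ be a maximizer in (6), and put $G=\langle w,B^\theta\rangle$ and $G_t=\langle w,B_t^\theta\rangle$. Differentiating the objective toward each vertex of the simplex gives

$$\mathbb E\big[B(i)^\theta/G\big]\le1\quad\text{for all }i,\quad\text{with equality if }w(i)>0.\tag{7}$$

The equality holds because the $w$-average of the left side is one.

The function $F$ is nondecreasing, concave, and $1$-Lipschitz. Let

$$\lambda_\infty=\mathbb E\log\max_iB(i)=p_0\log q+(1-p_0)\log Q.$$

Since $\psi(\theta)\ge\theta\psi(1)$ and $\theta\lambda_\infty-\log m\le\psi(\theta)\le\theta\lambda_\infty$, we have

$$F(0)=\psi(1),\qquad F\le\lambda_\infty,\qquad F(\rho)=\lambda_\infty\ \text{ for }\rho\ge\log m.\tag{8}$$

For one server, $F$ is the constant $p_0\log q+(1-p_0)\log Q$ that appears in [10]. Finally, for an integer $A\ge1$, let

$$\Lambda(A)=\log q+K\,F\big((1+1/K)\log A\big).\tag{9}$$

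### B. Convergence guarantees

*Theorem 1:* Suppose that $\Lambda(A)<0$. For every instance with at most $A$ optimal actions at each state, almost surely $\mu_n$ is optimal for all large $n$ and

$$\limsup_{n\to\infty}\frac1n\log\|W_n-V^*\|\le\Lambda(A).$$

*Proof:* For $\theta\ge1$, put

$$\Lambda_\theta=\log q+\frac{(K+1)\log A+K\psi(\theta)}{\theta},$$

so that $\Lambda(A)=\inf_\theta\Lambda_\theta$. Fix $\theta$ with $\Lambda_\theta<0$. Let row $s$ of the stochastic matrix $\bar P$ be the average of the transition rows of the optimal actions at $s$. Then $P_\mu\le A\bar P$ for every optimal $\mu$.

While the current policy is optimal, (5) and Jensen's inequality give

$$|V_t-V^*|^\theta\le AG_t\,Y_t\,|V_{t-1}-V^*|^\theta,\qquad Y_t=G_t^{-1}D_t^\theta\bar P.$$

The matrices $Y_t$ are independent, and $\mathbb EY_t\le\bar P$ by (7). Define $H_{k,0}=1$ and

$$H_{k,n}^\theta=\Big(\prod_tAG_t\Big)\Big\|\Big(\prod_tY_t\Big)\mathbf 1\Big\|.$$

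Here the products run over the times of iterations $k+1,\dots,k+n$, with later factors on the left. These variables depend only on the attack vectors. If $\mu_{k+1},\dots,\mu_{k+n}$ are optimal, then

$$\|W_{k+n}-V^*\|\le H_{k,n}\|W_k-V^*\|.\tag{10}$$

The norm in the definition of $H_{k,n}$ has expectation at most $|\mathcal S|$. By Markov's inequality and the Borel–Cantelli lemma, it is almost surely at most $n^2$ for all large $n$. The strong law of large numbers for $\log G_t$ therefore yields

$$\limsup_{n\to\infty}\frac1n\log H_{k,n}\le\Lambda_\theta\quad\text{almost surely}.\tag{11}$$

In particular, there is $C\ge1$ such that $\sup_nH_{k,n}\le C$ with probability at least $1/2$.

Since the MDP is finite, there is $\Delta>0$ such that every greedy policy for $V$ is optimal whenever $\|V-V^*\|<\Delta$. By (2), some number $n_1$ of consecutive unattacked iterations brings any admissible vector to a distance less than $\Delta/C$ from $V^*$.

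Let $E_k$ be the event that iterations $k-n_1+1,\dots,k$ are unattacked and $\sup_nH_{k,n}\le C$. These events are shifts of one event of an i.i.d. sequence, and each has probability at least $p_0^{Kn_1}/2$. By the ergodic theorem, almost surely some $E_k$ occurs. On $E_k$, induction with (10) shows that $\|W_{k+n}-V^*\|<\Delta$ for all $n\ge0$, so all later policies are optimal.

Now (10) and (11) bound the exponent by $\Lambda_\theta$. Taking a sequence of $\theta$ with $\Lambda_\theta\to\Lambda(A)$ completes the proof. ■

Theorem 1 may wait a long time for the event $E_k$. The next theorem gives a finite-time guarantee, with a number of evaluation steps that depends on neither the precision nor any action gap.

*Theorem 2:* Let $\rho\ge0$ satisfy $F(\rho)<0$. There are constants $K_0$ and $C$, depending only on $\rho,q,Q$ and the distribution of $B$, with the following property. If $K\ge K_0$ and

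$$\min\Big\{\log|\mathcal A|,\ \frac{\log|\mathcal S|}{K}\Big\}\le\rho,\tag{12}$$

then for every instance, $\epsilon\in(0,M]$, and $\alpha\in(0,1)$,

$$\mathbb P\Big\{N_\epsilon\le C\log\frac{2|\mathcal S|M}{\alpha\epsilon}\Big\}\ge1-\alpha.$$

*Proof:* Choose $\theta\ge1$ with $\rho+\psi(\theta)<0$. Since $\psi(\theta)\ge\theta\log q$, the number $\kappa=qe^{\rho/\theta}$ lies in $[q,1)$.

*Step 1: Error propagation.* This step follows the approach of [3], [4]. Let $\mathcal Mf=\max_aP_af$, let $P_*$ be the transition matrix of an optimal policy, and let $\mu_0$ be any policy. Define

$$e_n=|W_n-V^{\mu_n}|,\qquad \ell_n=V^*-V^{\mu_n},\qquad \phi_n=qP_*\ell_n+2\sum_{k\ge0}q^k\mathcal M^ke_n.$$

Write $\mu=\mu_n$ and $\nu=\mu_{n+1}$. Since $\nu$ is greedy for $W_n$,

$$\mathcal T_\nu V^\mu\ge\mathcal TV^\mu-2q\mathcal Me_n\ge V^\mu-2q\mathcal Me_n.$$

It follows that

$$V^\nu=\mathcal T_\nu V^\mu+\sum_{k\ge1}(qP_\nu)^k(\mathcal T_\nu V^\mu-V^\mu)\ge\mathcal TV^\mu-2\sum_{k\ge1}q^k\mathcal M^ke_n.$$

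Also, $0\le V^*-\mathcal TV^\mu\le qP_*\ell_n$ and $|\mathcal TW_n-\mathcal TV^\mu|\le q\mathcal Me_n$. Hence

$$\ell_{n+1}\le\phi_n,\qquad |\mathcal TW_n-V^*|\le\phi_n.\tag{13}$$

In the rest of this step and in Step 2, products run over the $K$ evaluation times of iteration $n+1$. Let $Z=\prod_tD_tP_\nu$. By (5) and (13), $e_{n+1}\le2Z\phi_n$, and so

$$\phi_{n+1}\le qP_*\phi_n+4\sum_{k\ge0}q^k\mathcal M^k(Z\phi_n).\tag{14}$$

*Step 2: A linear recursion.* Put

$$J_{n+1}=\prod_te^\rho G_t,\qquad h=(1-q)\Big(\frac4{(1-q)(1-\kappa)}\Big)^\theta.$$

Let $\mathcal F_n$ be the history up to and including the choice of $\mu_{n+1}$. We claim that for either $\xi_n=\phi_n^\theta$ or $\xi_n=\|\phi_n\|^\theta$,

$$\xi_{n+1}\le(q\Pi_1+hJ_{n+1}Y_{n+1})\xi_n,\qquad Y_{n+1}\ge0,\qquad\mathbb E[Y_{n+1}\mid\mathcal F_n]\le\Pi_2.\tag{15}$$

Here $\Pi_1,\Pi_2$ are deterministic stochastic matrices, equal to $1$ in the scalar case.

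Suppose first that $\log|\mathcal A|\le\rho$, and let $\bar P$ be the average of all the $P_a$. For $f\ge0$, we have $(\mathcal Mf)^\theta\le e^\rho\bar Pf^\theta$. By concavity of the $\theta$-th root,

$$\sum_{k\ge0}q^k\mathcal M^kf\le\frac{(\Gamma f^\theta)^{1/\theta}}{1-\kappa},\qquad\Gamma=(1-\kappa)\sum_{k\ge0}\kappa^k\bar P^k.$$

Apply convexity of the $\theta$-th power to (14), with weights $q$ and $1-q$. This gives

$$\phi_{n+1}^\theta\le qP_*\phi_n^\theta+h\Gamma(Z\phi_n)^\theta.$$

Jensen's inequality and $P_\nu\le e^\rho\bar P$ give

$$(Z\phi_n)^\theta\le J_{n+1}\Big(\prod_tG_t^{-1}D_t^\theta\bar P\Big)\phi_n^\theta.$$

By (7) and independence, (15) holds with $\Pi_1=P_*$ and $\Pi_2=\Gamma\bar P^K$.

Suppose instead that $\log|\mathcal S|\le K\rho$. Taking norms in (14) and using the same convexity gives

$$\|\phi_{n+1}\|^\theta\le\big(q+h\|Z\mathbf 1\|^\theta\big)\|\phi_n\|^\theta.$$

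Let $Y_{n+1}$ be the average entry of $\big(\prod_tG_t^{-1}D_t^\theta P_\nu\big)\mathbf 1$. Bounding a maximum by a sum shows that $\|Z\mathbf 1\|^\theta\le J_{n+1}Y_{n+1}$. Since $\nu$ is $\mathcal F_n$-measurable, (7) gives $\mathbb E[Y_{n+1}\mid\mathcal F_n]\le1$. This proves (15).

*Step 3: A fractional moment.* Let

$$q_1=\frac{1+q}2,\qquad\chi_n=\max\Big\{1,\frac{2hJ_n}{1-q}\Big\},\qquad\xi_n'=\frac{\xi_n}{\chi_1\cdots\chi_n}.$$

By (15), $\xi'_{n+1}\le(q\Pi_1+\frac{1-q}2Y_{n+1})\xi_n'$. Therefore $\mathbb E\|\xi_n'\|\le|\mathcal S|q_1^n\|\phi_0\|^\theta$.

Because $\mathbb E\log(e^\rho G)<0$, there is $\sigma\in(0,1]$ with $g:=\mathbb E(e^\rho G)^\sigma<1$. The $\chi_n$ are i.i.d., and for all $K$ at least some constant $K_0$,

$$\mathbb E\chi_n^\sigma\le1+\Big(\frac{2h}{1-q}\Big)^\sigma g^K\le q_1^{-\sigma/2}.$$

The Cauchy–Schwarz and Jensen inequalities now yield

$$\mathbb E\|\phi_n\|^{\theta\sigma/2}\le|\mathcal S|^{\sigma/2}q_1^{\sigma n/4}\|\phi_0\|^{\theta\sigma/2}.$$

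We have $\|\phi_0\|\le6M/(1-q)$. Moreover, (13) and $e_n\le\phi_n$ give $\|\mathcal TW_n-W_n\|\le2\|\phi_n\|+\|\phi_{n-1}\|$ for $n\ge1$. By Markov's inequality,

$$\mathbb P\{N_\epsilon>n\}\le2|\mathcal S|^{\sigma/2}q_1^{\sigma(n-1)/4}\Big(\frac{18M}{(1-q)\epsilon}\Big)^{\theta\sigma/2},$$

which implies the assertion. ■

### C. Matching attacks

We first show that $F(\rho)$ is a growth rate attainable with $\rho$ nats of information per step.

*Lemma 1:* Let $\rho\ge0$ and $\eta>0$. For every sufficiently large $L$, there is a set $\mathcal C$ of at most $e^{\rho L}$ words $(b_1,\dots,b_L)$, whose letters are probability vectors on the servers, such that

$$\mathbb E\max_{b\in\mathcal C}\sum_{l=1}^L\log\langle b_l,B^{(l)}\rangle\ge L\big(F(\rho)-\eta\big),$$

where the $B^{(l)}$ are independent copies of $B$.

*Proof:* Let $w_1$ be a maximizer in the definition of $\psi(1)$. For $\rho=0$, use the single word $(w_1,\dots,w_1)$.

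For $\rho>0$, use the alphabet consisting of $w_1$ and the point masses $\delta_1,\dots,\delta_m$. Define

$$\Phi(\rho)=\max\big\{\mathbb E\log\langle\hat X,B\rangle:I(B;\hat X)\le\rho\big\},$$

where $\hat X$ takes values in this alphabet. This function is nondecreasing. It is concave because mutual information is convex in the conditional distribution of $\hat X$. Hence there is $z\ge0$ such that

$$\Phi(\rho)\ge\Phi(\rho')+z(\rho-\rho')\quad\text{for all }\rho'\ge0.$$

We show that $\Phi(\rho)\ge F(\rho)$ in three cases.

- If $z\ge1$, take $\rho'=0$ and $\hat X=w_1$. This gives $\Phi(\rho)\ge\psi(1)+\rho\ge F(\rho)$.
- If $z=0$, let $\hat X$ select a largest coordinate of $B$. This gives $\Phi(\rho)\ge\lambda_\infty\ge F(\rho)$.
- If $z=1/\theta\in(0,1)$, let $\hat X=\delta_i$ with conditional probability $w(i)B(i)^\theta/G$. By (7), the marginal probability of $\delta_i$ is $w(i)$. Thus $I(B;\hat X)=\theta\,\mathbb E\log\langle\hat X,B\rangle-\psi(\theta)$. Taking this number as $\rho'$ gives $\Phi(\rho)\ge(\rho+\psi(\theta))/\theta\ge F(\rho)$.

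Apply this conclusion at a rate slightly smaller than $\rho$, and use (3) and the continuity of $F$. ■

To state the lower bounds, consider a family of instances indexed by $\epsilon\in(0,R/3]$, all with the same state and action spaces. We call the family *$(C,\beta)$-slow* if the following holds for every $\epsilon$, every $N\ge1$, and every perturbation of the rewards by at most $(1-q)\epsilon/|\mathcal S|$. With probability at least $1-CKN(\epsilon/M)^\beta$, the adversary achieves

$$N_\epsilon\ge N\qquad\text{and}\qquad\|V^*-V^{\mu_n}\|>\epsilon\quad\text{for }n=1,\dots,N.\tag{16}$$

For fixed $K$, such a family requires a number of iterations that is at least a positive power of $1/\epsilon$, with probability tending to one as $\epsilon\to0$. A generic perturbation makes the optimal policy unique, so this behavior does not rely on ties.

*Theorem 3:* The following statements hold for every tie-breaking rule.

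1. Let $K,A\ge1$. If $\lambda<\Lambda(A)<0$, there is an instance with $A$ actions for which $\liminf_n\frac1n\log\|W_n-V^*\|\ge\lambda$ almost surely. If $\Lambda(A)>0$, there is an instance with $A$ actions for which $W_n$ almost surely does not converge to $V^*$.
2. If $A\ge2$ and $\Lambda(A)>0$, there is a $(C,\beta)$-slow family with $A$ actions for some $C,\beta>0$.
3. If $A\ge2$, $0<\rho\le\log A$, and $F(\rho)>0$, there are $K_0,C,\beta>0$ such that, for every $K\ge K_0$, there is a $(C,\beta)$-slow family with $A$ actions and at most $e^{\rho K}$ states.

*Proof:* Relabel the servers so that $p_1:=\mathbb P\{B(1)=q\}<1$. Fix integers $L\ge2$ and $1\le k\le L$, and a number $\eta\in(0,1/4]$. Set

$$L'=\Big\lfloor\frac{LK}{K+1}\Big\rfloor,\qquad d=K+2L,\qquad\Omega=2L(K+1).$$

Let $\mathcal C$ be a nonempty set of at most $A^k$ words of length $L'$, as in Lemma 1. These parameters are chosen in Step 6.

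The construction sends a large error around a cycle of layers. Each action supplies one digit of the index of a codeword, and the codeword specifies which servers carry the error. The adversary selects these actions through auxiliary states that we call beacons.

*Step 1: The MDP.* Extend the improvement times $t\equiv1\pmod{K+1}$ to all integers. Divide time into blocks $\{(j-1)L+1,\dots,jL\}$, $j\in\mathbb Z$. Every block has at least $L'$ evaluation times, and we call the first $L'$ of them *coded*. We call the first $k$ times of a block *free*.

A *digit sequence* $y=(y_t)_{t\in\mathbb Z}$ has $y_t\in\{1,\dots,A\}$ at free times and $y_t=1$ otherwise. Through a fixed surjection onto $\mathcal C$, the $k$ free digits of a block select a word. Attach its letters, in order, to the coded times of the block, and attach $\delta_1$ to the other times. This defines a probability vector $b_t(y)$ for every $t$. The *register* at time $t$ is

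$$x_t(y)=(y_{t-d+1},\dots,y_{t+L}).$$

Together with $t\bmod\Omega$, it determines $b_t(y)$.

The action set is $\{1,\dots,A\}$, and there are two types of states.

- A *main state* is a triple $(\tau,x,i)$, where $\tau\in\mathbb Z/\Omega\mathbb Z$, $x$ is a possible register at times congruent to $\tau$, and $i\in\{1,\dots,m\}$. It is assigned to server $i$ and belongs to *layer* $\tau$. Let $S_0$ be the number of main states. Layer $\tau$ is an *improvement layer* if $\tau\equiv1\pmod{K+1}$, and an *evaluation layer* otherwise.
- A *beacon* $z(\tau,a)$ is defined for each layer $\tau$ and action $a$. It is assigned to server 1.

Under action $a$ at $(\tau,x,i)$, form $x'$ by deleting the last entry of $x$ and prepending $a$. If time $\tau-d$ is not free, prepend $1$ instead. The *regular transition* leads to $(\tau-1,x',i')$, where $i'$ is drawn from the probability vector determined by $(\tau-1,x')$.

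An improvement layer always makes the regular transition. An evaluation layer makes it with probability $1-\eta$, and otherwise moves to $z(\tau,a)$. Under every action, a beacon stays in place with probability $1/2$ and otherwise moves to a uniformly random main state.

The rewards are arbitrary numbers of absolute value at most $\zeta\le R$. Put $\zeta'=\zeta/(1-q)$, so that $|V^\mu|\le\zeta'$ for every $\mu$. Let $V_0=M$ on layer $0$ and on the beacons $z(\tau,1)$, and let $V_0=0$ elsewhere.

*Step 2: The attack.* On each block $j\ge1$, let $y^*$ be the digits of a word that maximizes $\sum\log\langle b_t,B_t\rangle$ over the coded times of that block, with a fixed rule for ties. Let $y_t^*=1$ for $t\le0$.

The adversary keeps one *marked* action for each layer, initially action 1. At an evaluation time $t$ with current policy $\mu$, it proceeds as follows.

- At each attacked state $s$ of layer $t$, it returns
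$$\min\big\{M,\ V^\mu(s)+Q(P_\mu|V_{t-1}-V^\mu|)(s)\big\}.$$
- If server 1 is attacked, it first updates the marks. For each $t'\in\{t+1,\dots,t+\Omega\}$, the mark of layer $t'$ becomes $y^*_{t'-d}$ if the block containing $t'-d$ has ended by time $t$, and becomes $1$ otherwise. It then returns the honest value at each marked beacon and $V^\mu(z)$ at each unmarked beacon $z$.
- It returns honest values everywhere else.

These choices satisfy (4) and use no future attack vectors.

For the analysis, define a digit sequence $y$ as follows. Let $t\ge1$ be such that $t-d$ is free. If $t$ is an improvement time, set $y_{t-d}=y^*_{t-d}$. If $t$ is an evaluation time, let $y_{t-d}$ be the mark of layer $t$ just before the iteration containing $t$ begins. All other digits equal $1$. This sequence depends only on the attack vectors.

Call block $j\ge1$ *good* if server 1 is attacked at a coded time of block $j+1$. We claim that $y=y^*$ on every good block. Let $t$ be an evaluation time with $t-d$ in a good block $j$. The last time before the iteration containing $t$ is at least $t-K-1\ge(j+1)L$. Hence the last attack on server 1 before that iteration occurs at a time $t_1$ with

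$$jL<t_1<t\le jL+d<t_1+\Omega.$$

That attack gives layer $t$ the mark $y^*_{t-d}$, which proves the claim.

*Step 3: A pathwise lower bound.* Write $b_t=b_t(y)$ and

$$u_t=\sum_ib_t(i)\,V_t(t,x_t(y),i).$$

Thus some main state has value at least $u_t$ at time $t$. Define $v_0=M/Q$, $\gamma_0=M$, and

$$v_t=\min\big\{M/Q,\ (1-2\eta)\langle b_t,B_t\rangle v_{t-1}\big\},$$

$$\gamma_t=\begin{cases}qv_{t-1}/(2S_0),&\text{if server 1 is attacked at time }t,\\ q\gamma_{t-1}/2,&\text{otherwise.}\end{cases}$$

Suppose that

$$\min\{v_t,\gamma_t\}>\frac{4Q}{q\eta}\,\zeta'\qquad\text{for all }t<\bar t.\tag{17}$$

We prove the following by induction for all $t\le\bar t$.

- (a) $V_t\ge-\zeta'$.
- (b) On each layer other than layer $t$, any two entries of $V_t$ differ by at most $2\zeta'$.
- (c) For each layer, the value of its marked beacon exceeds those of its other beacons by at least $\gamma_t-2\zeta'$.
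- (d) $u_t\ge v_t$.

All four statements hold at $t=0$. We repeatedly use $\zeta+q\zeta'=\zeta'$.

First consider the policy selected at an improvement time $t$. An evaluation layer $\tau$ is different from layer $t$, so (b) applies to layer $\tau-1$ at time $t-1$. By (b) and (c), at every state of layer $\tau$ the backup of the marked action exceeds that of any other action by at least

$$q\eta(\gamma_{t-1}-2\zeta')-2q\zeta'-2\zeta,$$

which is positive by (17). Therefore, throughout the iteration, all states of an evaluation layer use the action that was marked when the iteration began.

Statement (a) is preserved by honest backups, and every manipulated value is at least $V^\mu(s)\ge-\zeta'$.

For (b), a layer $\tau\ne t$ is computed honestly from layer $\tau-1\ne t-1$. If it is an evaluation layer, its states also read one common beacon with the same weight. Its entries therefore differ by at most $2\zeta+2q\zeta'=2\zeta'$.

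For (c), if server 1 is not attacked, the difference between the beacons is at least

$$\tfrac q2(\gamma_{t-1}-2\zeta')-2\zeta\ge\gamma_t-2\zeta'.$$

If it is attacked, (a) and (d) show that the average of $V_{t-1}$ over the main states is at least $v_{t-1}/S_0-\zeta'$. A marked beacon then receives at least $\gamma_t-\zeta'$, and an unmarked one receives at most $\zeta'$.

For (d), consider $s=(t,x_t(y),i)$. At an evaluation time, the regular transition under the current policy leads to register $x_{t-1}(y)$, by the definition of $y$. At an improvement time, action $y_{t-d}$ leads there, and the greedy backup is at least the backup of that action. In either case, the expected value of $V_{t-1}$ at the next state is at least $(1-\eta)v_{t-1}-\zeta'$. Whether or not $s$ is attacked, it follows that

$$V_t(s)\ge\min\big\{M,\ B_t(i)(1-\eta)v_{t-1}-3Q\zeta'\big\}\ge B_t(i)(1-2\eta)v_{t-1}.$$

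The last inequality uses (17) and $v_{t-1}\le M/Q$. Averaging with the weights $b_t(i)$ proves (d) and completes the induction.

*Step 4: Growth of the lower bound.* For $j\ge1$, define

$$U_j=L\log(1-2\eta)+(L-L')\log q+\max_{b\in\mathcal C}\sum_{l=1}^{L'}\log\langle b_l,B_{t(j,l)}\rangle,$$

where $t(j,l)$ is the $l$-th coded time of block $j$. Let $U_j'=L\log(Q/q)$ if block $j$ is not good, and $U_j'=0$ otherwise. Each of the sequences $(U_j)$ and $(U'_j)$ is bounded and i.i.d. Put

$$\Xi=\mathbb EU_1-\mathbb EU_1'=\mathbb EU_1-p_1^{L'}L\log(Q/q).\tag{18}$$

By Step 2, the sum of $\log\big((1-2\eta)\langle b_t,B_t\rangle\big)$ over block $j$ is at least $U_j-U_j'$. Each single term is at least $\log(q/2)$. Unrolling the recursion for $v_t$, with $j=\lfloor t/L\rfloor$, gives

$$v_t\ge\frac MQ\Big(\frac q2\Big)^{2L}\exp\Big(\min_{0\le j'\le j}\ \sum_{l=j'+1}^j(U_l-U_l')\Big).\tag{19}$$

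The strong law of large numbers implies

$$\liminf_{t\to\infty}\frac1t\log v_t\ge\min\{0,\Xi/L\}\quad\text{almost surely}.\tag{20}$$

Now suppose that $\Xi>0$. For a sufficiently small $\sigma>0$,

$$g:=\big(\mathbb Ee^{-2\sigma U_1}\,\mathbb Ee^{2\sigma U_1'}\big)^{1/2}<1.$$

By the Cauchy–Schwarz inequality,

$$\mathbb E\exp\Big(-\sigma\sum_{l=j'+1}^j(U_l-U_l')\Big)\le g^{j-j'}.$$

Summing over $j'$ and using (19) shows that $\sup_t\mathbb E(M/v_t)^\sigma<\infty$.

Let $\omega_t$ be the time elapsed since the last attack on server 1, or since time $0$ if there has been none. At least half of all times are evaluation times, and $\mathbb P\{\omega_t\ge l\}\le p_1^{\lfloor l/2\rfloor}$. Since $v_t\le Qv_{t-1}$, the definition of $\gamma_t$ gives

$$\hat v_t:=\Big(\frac q{2Q}\Big)^{\omega_t+1}v_t\le\min\{v_t,\ S_0\gamma_t\}.$$

The Cauchy–Schwarz and Markov inequalities therefore provide $C_1,\beta>0$ such that

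$$\mathbb P\{\hat v_t\le xM\}\le C_1x^\beta\qquad\text{for all }t\ge0,\ x>0.\tag{21}$$

Apart from the fixed attack parameters, these constants depend only on $L,L',\eta,\mathcal C$.

If $\zeta=0$, then (17) always holds and $V^*=0$. Hence $\|W_n-V^*\|\ge v_{n(K+1)}$ for all $n$. When $\Xi>0$, Fatou's lemma and (21) give $\mathbb P\{W_n\to V^*\}\le C_1x^\beta$ for every $x>0$, so this probability is zero.

*Step 5: Suboptimal policies.* Suppose that $\Xi>0$ and $A\ge2$, and let $\epsilon\in(0,R/3]$. Start with zero rewards. Add an absorbing state with zero reward, and add a *decoy* $\hat s$ for every main state $s$. At $\hat s$, action 1 gives reward $2\epsilon$ and leads to the absorbing state. Every other action gives zero reward and leads to $s$.

The new states start with value zero, are assigned to server 1, and are always computed honestly. No original state reads them, so Steps 1–4 are unaffected.

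Perturb all rewards by at most $\zeta=(1-q)\epsilon/|\mathcal S|$. Then $\zeta'=\epsilon/|\mathcal S|\le\epsilon/4$, and all rewards remain bounded by $R$. Let $C_2=\max\{4Q/(q\eta),\,2/(1-q)\}$. By (21) and a union bound, with probability at least $1-2C_1KN(C_2\epsilon/M)^\beta$,

$$\hat v_t>C_2\epsilon\qquad\text{for all }t\le(N-1)(K+1).$$

On this event, (17) holds over the same times. Thus, for every $n<N$, some main state $s$ has $W_n(s)>C_2\epsilon$. Since $|V^*(s)|\le\zeta'$, inequality (1) gives $\|\mathcal TW_n-W_n\|>\epsilon$.

At the decoy $\hat s$, the backup of action 1 is at most $2\epsilon+\zeta'$. The backup of every other action is at least $qC_2\epsilon-\zeta>3\epsilon$. So $\mu_{n+1}$ rejects action 1, and

$$V^*(\hat s)-V^{\mu_{n+1}}(\hat s)\ge2\epsilon-2\zeta'>\epsilon.$$

This proves (16). Hence $\Xi>0$ yields a slow family, with constants that depend on $K$ only through $L,L',\eta,\mathcal C$.

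*Step 6: Choice of parameters.* For statements 1 and 2, let $L$ be a large multiple of $K+1$ and let $k=L$. Then $A^k=e^{\rho L'}$ with $\rho=(1+1/K)\log A$. Choosing $\mathcal C$ by Lemma 1, we obtain from (18)

$$\frac{K+1}L\,\Xi\ge\Lambda(A)-K\eta+(K+1)\big(\log(1-2\eta)-p_1^{L'}\log(Q/q)\big).$$

The right side approaches $\Lambda(A)$ as $\eta\to0$ and $L\to\infty$. Statement 1 follows from (20) and the end of Step 4, with $\zeta=0$. Statement 2 follows from Step 5.

For statement 3, choose $\rho'\in(0,\rho)$ with $F(\rho')>0$, and let $k=\lceil\rho'L/\log A\rceil\le L$. For every $K\ge L$, we have $L'=L-1$ and $A^k\ge e^{\rho'L'}$. Lemma 1 gives a single set $\mathcal C$, valid for all such $K$, with

$$\Xi\ge L\log(1-2\eta)+\log q+(L-1)\big(F(\rho')-\eta\big)-p_1^{L-1}L\log(Q/q).$$

Fix $\eta$ small and $L$ large, so that $\Xi>0$ and $(k/L)\log A<\rho$. Step 5 gives a slow family whose constants do not depend on $K$. A register meets at most $K/L+5$ blocks, so

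$$|\mathcal S|\le2m\Omega A^{k(K/L+5)}+\Omega A+1.$$

This is at most $e^{\rho K}$ for all sufficiently large $K$. ■

Theorems 1 and 3 identify $\Lambda(A)$ as the exact worst-case exponent whenever it is negative. They also separate two notions of robustness. If $\Lambda(1)<0<\Lambda(A)$, then the method converges almost surely on every MDP with a unique optimal policy. Nevertheless, among such MDPs with $A$ actions and a fixed number of states, the worst-case termination time grows at least like a power of $1/\epsilon$.

We finally determine how many evaluation steps are needed. Call $K$ *safe* for $(S,A)$ if there is a constant $C$ such that

$$\mathbb P\{N_\epsilon\le C\log(M/\epsilon)\}\ge1/2$$

for all $\epsilon\in(0,M/2]$ and all instances with at most $S$ states and $A$ actions. Let $K^*(S,A)$ be the least positive integer from which all values of $K$ are safe.

*Corollary 1:* Suppose that $\psi(1)<0<\lambda_\infty$, and define

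$$\rho^*=-\inf_{\theta\ge1}\psi(\theta)\in(0,\log m].$$

If $\log A<\rho^*$, then $K^*(S,A)$ is bounded in $S$. If $\log A>\rho^*$, then

$$\lim_{S\to\infty}\frac{K^*(S,A)}{\log S}=\frac1{\rho^*}.$$

*Proof:* By (6), $F(\rho)<0$ for $\rho<\rho^*$. For $\rho>\rho^*$,

$$\frac{\rho+\psi(\theta)}\theta\ge\max\Big\{\frac{\rho-\rho^*}\theta,\ \lambda_\infty-\frac{\log m}\theta\Big\},$$

and the right side has a positive infimum over $\theta\ge1$. Thus $F(\rho)>0$.

If $\log A<\rho^*$, apply Theorem 2 with $\rho=\log A$. Now let $\log A>\rho^*$. For every $\rho\in(0,\rho^*)$, Theorem 2 shows that all $K\ge\max\{K_0,(\log S)/\rho\}$ are safe. For every $\rho\in(\rho^*,\log A]$, statement 3 of Theorem 3 shows that $K=\lfloor(\log S)/\rho\rfloor$ is not safe when $S$ is large. Letting $\rho$ approach $\rho^*$ from both sides proves the limit. ■

## IV. Numerical Example

Suppose that the servers are attacked independently, each with probability $1-p$. By symmetry and concavity, the uniform vector is a maximizer in (6), so

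$$\psi(\theta)=\mathbb E\log\Big(q^\theta+(Q^\theta-q^\theta)\frac Xm\Big),\qquad X\sim\operatorname{Binomial}(m,1-p).$$

We use the parameters of the experiment in [10], namely $p=0.9$, $q=0.9$, $Q=1.5$, and $K=4$, with four actions. The table evaluates (9) directly; no simulation is involved. By (8), $\Lambda(1)=\log q+4\psi(1)$, and $\Lambda(4)=\log q+4\lambda_\infty$ for the listed values of $m$.

| Number of servers $m$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $\Lambda(1)$, unique optimal policy | $-0.322$ | $-0.299$ | $-0.290$ | $-0.285$ |
| $\Lambda(4)$, all MDPs with four actions | $-0.322$ | $-0.139$ | $0.027$ | $0.176$ |

With one or two servers, the method converges almost surely on every MDP with four actions. With three equally reliable servers, there is an MDP on which it does not. For three servers and $K=3$, however, $\Lambda(4)\approx-0.006$. In this case, adding one evaluation step destroys the guarantee.

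For $m=3$, minimizing $\psi$ gives $\rho^*\approx0.090$. By Jensen's inequality, $\psi(\theta)$ is nondecreasing in $m$ and is at most $\log(pq^\theta+(1-p)Q^\theta)$. Hence $\rho^*$ lies between $0.049$ and $0.090$ for every $m\ge3$, which is below $\log2$. Corollary 1 then shows that two actions already force the safe number of evaluation steps to grow with the state space. It is asymptotically about $11.1\log S$ for three servers, and the coefficient is at most about $20.2$ for any larger number of servers.

## V. Conclusion and Future Work

This paper analyzed the modified policy iteration method when policy evaluation is divided among randomly attacked servers that can amplify the errors they read. One function of the attack distribution determines the worst-case convergence exponent and, when it changes sign, the asymptotic number of evaluation steps needed for fast termination. The results concern the worst case over instances, and the hard MDPs and initial vectors are tailored to the attack distribution. The boundary cases $\Lambda(A)=0$ and $\log A=\rho^*$ are not decided here. Other directions include attacks that are correlated over time and the choice of a server assignment that is most robust for a given MDP.
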